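# The Steady-State Error of Distributed ADMM with Random Node Error and Arbitrary Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed ADMM is known to settle at a finite error level under persistent node error when the local objectives are smooth and strongly convex. We remove both assumptions. Suppose the problem has a KKT point and the errors are i.i.d., with zero mean, a density and a finite fourth moment. We prove that the mean-square optimality residual of the last iterate is then asymptotically at most the error power per node. This bound is attained on every connected network and for every penalty parameter, and it holds even when the algorithm has no stationary distribution. We also bound the objective gap, and show that the estimates are bounded in probability exactly when the solution set is bounded. The residual bound extends to all averaged fixed-point iterations in finite dimension. It fails for independent errors of constant variance, under which the residual can be unbounded.

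## I. INTRODUCTION

The Alternating Direction Method of Multipliers (ADMM) owes much of its use to the fact that it accepts nonsmooth terms, constraints and degenerate objectives [3]. In consensus optimization, $N$ nodes use it to solve

$$\min_{\tilde x\in\mathbb R^n}\ F(\tilde x)=\sum_{i=1}^N f_i(\tilde x) \tag{1}$$

by exchanging estimates with their neighbors [4]. Quantization and inexact computation perturb these estimates at every iteration. The classical theory of inexact ADMM requires summable errors [5], [6] and does not cover this situation.

Majzoobi and Lahouti [1] asked what accuracy the algorithm retains, and studied smooth, strongly convex objectives. With Shah-Mansouri [2], they bounded the mean-square steady-state error in that setting through the linear convergence rate. For general convex objectives, [2, Theorem 4] asserts that bounded errors leave the estimates almost surely bounded. We show below that this fails whenever the solution set is unbounded.

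Without strong convexity, the usual energy inequality controls only time averages of the residual. The iterates converge in distribution if an invariant measure exists [7], but there may be none. The primal variables can wander along the solution set, and the multipliers perform a random walk as soon as two nodes share an equality constraint.

Last-iterate bounds that need no invariant measure are available for stochastic fixed-point iterations [8], [9] and for stochastic gradient descent [10]. They depend on the errors through second moments. Section IV shows that, for constant step size and variance, any such bound on the residual must grow at least logarithmically with time. The result closest in spirit to ours is [11]: for the subgradient method in dimension one, i.i.d. noise removes a similar logarithm from the finite-horizon rate.

In this work, we prove that a steady-state error level exists for every convex problem with a KKT point, and we determine its worst-case value exactly. To our knowledge this is the first time-uniform bound on the mean-square last-iterate residual in this generality. The main step is to show that the law of the state changes slowly in total variation even when it does not converge. A dyadic argument then transfers the bound on time averages to single iterations, without losing a constant.

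## II. PRELIMINARIES

The network is connected and undirected, with $N\ge2$ nodes and $E$ links. Node $i$ has neighbors $\mathcal N_i$ and degree $d_i$. As in [2], the perturbed message is used in both updates; in [1] it enters the primal update only.

**Algorithm 1.** Fix $c>0$ and $\hat x^0$, and set $\alpha^0=0$. For $k=0,1,\dots$, each node $i$

1. finds $x_i^{k+1}$ with $0\in\partial f_i(x_i^{k+1})+\alpha_i^k+2cd_ix_i^{k+1}-c\sum_{j\in\mathcal N_i}(\hat x_i^k+\hat x_j^k)$;
2. broadcasts $\hat x_i^{k+1}=x_i^{k+1}+e_i^{k+1}$;
3. sets $\alpha_i^{k+1}=\alpha_i^k+c\sum_{j\in\mathcal N_i}(\hat x_i^{k+1}-\hat x_j^{k+1})$.

**Assumption 1.** Each $f_i$ is closed, proper and convex, and $0\in\sum_i\partial f_i(\tilde x^*)$ for some $\tilde x^*$.

**Assumption 2.** The vectors $e^k\in\mathbb R^{nN}$ are i.i.d., with zero mean and finite fourth moment. Their law is not singular with respect to Lebesgue measure.

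This covers Gaussian errors and the uniform errors of subtractively dithered quantization. Errors at different nodes may be correlated. The error power per node is

$$\sigma_e^2=\frac1{2E}\sum_i d_i\,\mathbb E\|e_i^k\|^2 .$$

We measure accuracy by the primal and dual residuals that are used to stop ADMM [3]. With $\Delta^k=\hat x^{k-1}-x^k$, let

$$\mathcal R^k=\frac1E\sum_{\text{links }\{i,j\}}\left(\Big\|\frac{x_i^k-x_j^k}2\Big\|^2+\Big\|\frac{\Delta_i^k+\Delta_j^k}2\Big\|^2\right).$$

The first term measures disagreement. The second controls stationarity. Indeed $\sum_i\alpha_i^k=0$, so the subgradients $g_i^k\in\partial f_i(x_i^k)$ selected in step 1 satisfy

$$\sum_i g_i^k=2c\sum_i d_i\Delta_i^k , \tag{2}$$

and hence $\|\sum_ig_i^k\|^2\le16c^2E^2\mathcal R^k$.

Let $f(x)=\sum_if_i(x_i)$ and $F^*=\min F$. Let $\Lambda$ be the set of optimal multipliers, that is, of vectors $\alpha$ with $\sum_i\alpha_i=0$ and $-\alpha_i\in\partial f_i(\tilde x^*)$. It does not depend on the choice of $\tilde x^*$. The objective gap is

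$$\Gamma(x)=\inf_{\alpha\in\Lambda}\Gamma_\alpha(x),\qquad \Gamma_\alpha(x)=f(x)+\langle\alpha,x\rangle-F^*\ge0 .$$

It equals $F(\tilde x)-F^*$ when all $x_i$ equal $\tilde x$.

We use the matrix form of [4], [1]. For each of the $2E$ arcs $(i,j)$, let $(M_\pm^Tx)_{ij}=x_i\pm x_j$. Then $M_+M_+^T+M_-M_-^T=4D$, where $D$ is the block degree matrix. The state is $u^k=(z^k,\beta^k)$, with $z^k=\frac12M_+^T\hat x^k$ and $\alpha^k=M_-\beta^k$. It lies in the space

$$H=\operatorname{ran}M_+^T\times\operatorname{ran}M_-^T,\qquad \|u\|_G^2=c\|z\|^2+\tfrac1c\|\beta\|^2 .$$

A message vector $y$ moves the state $u$ to $U(u,y)=(\frac12M_+^Ty,\ \beta+\frac c2M_-^Ty)$. Let $X(u)$ be the output of step 1. It is a proximal map of a linear function of $u$, so it is Lipschitz. With $Tu=U(u,X(u))$ and $r(u)=u-Tu$, Algorithm 1 reads

$$u^{k+1}=Tu^k+w^{k+1},\qquad w^k=U(0,e^k), \tag{3}$$

and

$$\|r(u^k)\|_G^2=2cE\,\mathcal R^{k+1},\qquad \mathbb E\|w^k\|_G^2=2cE\sigma_e^2. \tag{4}$$

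Write $x=X(u)$ and $(z^+,\beta^+)=Tu$. Step 1 says that $g=cM_+(z-z^+)-M_-\beta^+$ belongs to $\partial f(x)$. Take a second state $\bar u$, with corresponding $\bar x$ and $\bar g$. Since $M_+^Tx=2z^+$ and $M_-^Tx=\frac2c(\beta^+-\beta)$, we get $\langle g-\bar g,x-\bar x\rangle=2\langle Tu-T\bar u,r(u)-r(\bar u)\rangle_G$. This gives the energy identity

$$\|Tu-T\bar u\|_G^2+\|r(u)-r(\bar u)\|_G^2+\langle g-\bar g,x-\bar x\rangle=\|u-\bar u\|_G^2, \tag{5}$$

in which the inner product is nonnegative. The fixed points of $T$ correspond to the pairs of a solution of (1) and a multiplier $\alpha\in\Lambda$. At a fixed point, $\bar g=-\alpha$.

## III. CONVERGENCE ANALYSIS OF NOISY ADMM

**Theorem 1.** Under Assumptions 1 and 2, the following hold on every connected network and for every $c>0$.

(a) $\displaystyle\limsup_{k\to\infty}\mathbb E\,\mathcal R^k\le\sigma_e^2$.

(b) For every $K>0$,
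$$\limsup_{k\to\infty}\mathbb E\Big[\mathcal R^k+\frac{\min\{\Gamma(x^k),K\}}{2cE}\Big]\le\sigma_e^2 .$$
In particular, $\limsup_k\mathbb P(\Gamma(x^k)\ge t)\le2cE\sigma_e^2/t$ for all $t>0$.

(c) The sequence $(x^k)$ is bounded in probability if and only if the solution set of (1) is bounded.

We deduce this from a result on general iterations of the form (3). Write $\operatorname{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$.

**Theorem 2.** Let $H$ be a finite-dimensional Euclidean space. Let $T:H\to H$ have a nonempty set $\mathcal F$ of fixed points. Put $r=I-T$ and suppose that, for some $\kappa>0$ and all $u,v$,

$$\|Tu-Tv\|^2+\kappa\|r(u)-r(v)\|^2\le\|u-v\|^2. \tag{6}$$

Let $u^{k+1}=Tu^k+w^{k+1}$, where $u^0$ is fixed and the $w^k$ are i.i.d. with zero mean, $\mathbb E\|w^k\|^2=\sigma^2$ and finite fourth moment. Suppose that the transition kernel $P$ satisfies, for some integer $s\ge1$, some $\varrho>0$ and some $q\in(0,\frac14]$,

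$$\operatorname{TV}\big(P^s(u,\cdot),P^s(v,\cdot)\big)\le1-2q\quad\text{whenever }\|u-v\|\le\varrho. \tag{7}$$

Put $R(u)=\kappa\|r(u)\|^2$, and let $\psi\ge0$ be any Borel function with

$$\operatorname{dist}(Tu,\mathcal F)^2+R(u)+\psi(u)\le\operatorname{dist}(u,\mathcal F)^2 \tag{8}$$

($\psi=0$ always qualifies). Then, for every $K>0$,

$$\limsup_{k\to\infty}\mathbb E\big[R(u^k)+\min\{\psi(u^k),K\}\big]\le\sigma^2 .$$

Condition (7) holds with $s=1$ if the law of $w^k$ is not singular on $H$, because translation is continuous in $L^1$. The noise in Algorithm 1 usually lies in a proper subspace of $H$, and there we will take $s=2$.

The proof uses three lemmas. We translate $H$ so that $0\in\mathcal F$, and write $\mu_k$ for the law of $u^k$. Constants $C$ may depend on the data of Theorem 2, including $u^0$ and $K$. They do not depend on the time indices or on the parameters $\varepsilon,\eta$ below.

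Let $w$ denote a generic error, and put $\tau=(\mathbb E\|w\|^4)^{1/2}\ge\sigma^2$. For $a\ge0$, $b>0$, $y\in H$ and $Y=a+b\|y\|^2$,

$$\mathbb E\big(a+b\|y+w\|^2\big)^2\le Y^2+10b\tau Y+2b^2\tau^2\le(Y+5b\tau)^2. \tag{9}$$

This follows by expanding the square, since $Z=2b\langle y,w\rangle+b\|w\|^2$ has $\mathbb EZ\le b\tau$ and $\mathbb EZ^2\le8b\tau Y+2b^2\tau^2$. As $\|Tu\|\le\|u\|$, (9) and Minkowski's inequality give

$$(\mathbb E\|u^k\|^4)^{1/2}\le\|u^0\|^2+5\tau k. \tag{10}$$

Comparing $u^{k+1}$ with the fixed point nearest to $Tu^k$ and using (8), we also have

$$\mathbb E\operatorname{dist}(u^{k+1},\mathcal F)^2+\mathbb E[R(u^k)+\psi(u^k)]\le\mathbb E\operatorname{dist}(u^k,\mathcal F)^2+\sigma^2. \tag{11}$$

The first lemma says that the law of the state varies slowly. Its proof adapts Mineka's coupling [13], [14] to nonexpansive random maps.

**Lemma 1.** For all integers $k,h\ge1$, $\operatorname{TV}(\mu_{k+h},\mu_k)\le C\sqrt{h/k}$.

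*Proof.* Let $\omega$ be a block of $s$ errors, with law $\nu$. Let $\Psi_\omega$ be the resulting $s$-step map, which is nonexpansive. Define

$$m_j(i)=\sup_{\|u-v\|\le i\varrho}\operatorname{TV}\big(P^{sj}(u,\cdot),P^{sj}(v,\cdot)\big).$$

Then $m_j(0)=0$ and $m_0(i)\le1$.

Let $i\ge1$ and $\|u-v\|\le i\varrho$. Choose $v'$ with $\|v-v'\|\le\varrho$ and $\|u-v'\|\le(i-1)\varrho$. By (7), there is a coupling $(\omega,\omega')$ of $\nu$ with itself under which $\Psi_\omega(v')=\Psi_{\omega'}(v)$ with probability at least $2q$. To obtain it, couple the two images maximally and then draw each block from its conditional law given its image. Restrict this coupling to the event of equality and scale it to mass $q$. The resulting measure $\pi$ has marginals $\pi_1,\pi_2\le\nu/2$.

We now drive $u$ and $v$ as follows.

- With $(\omega,\omega')$ drawn from $\pi$, give $\omega$ to $u$ and $\omega'$ to $v$. The new distance is $\|\Psi_\omega(u)-\Psi_\omega(v')\|\le(i-1)\varrho$.
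- With $(\omega,\omega')$ drawn from $\pi$, give $\omega'$ to $u$ and $\omega$ to $v$. The new distance is at most
$$\|\Psi_{\omega'}(u)-\Psi_{\omega'}(v)\|+\|\Psi_\omega(v')-\Psi_\omega(v)\|\le(i+1)\varrho .$$
- With $\omega$ drawn from $\nu-\pi_1-\pi_2$, give $\omega$ to both. The new distance is at most $i\varrho$.

The three cases have masses $q$, $q$ and $1-2q$, and each chain receives a block with law $\nu$. Therefore

$$m_{j+1}(i)\le q\,m_j(i-1)+(1-2q)\,m_j(i)+q\,m_j(i+1).$$

Let $Z_j$ be the random walk from $0$ whose steps are $+1$ and $-1$ with probability $q$ each, and $0$ otherwise. By induction, $m_j(i)$ is at most the probability that this walk avoids $-i$ up to time $j$. By reflection, that probability equals $\mathbb P(-i<Z_j\le i)$, which is at most $Ci/\sqrt j$. Total variation does not increase under $P$, so

$$\operatorname{TV}\big(P^k(u,\cdot),P^k(v,\cdot)\big)\le C(1+\|u-v\|)/\sqrt k .$$

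Finally, $\mu_{k+h}=\mathbb E\,P^k(u^h,\cdot)$ and $\mu_k=P^k(u^0,\cdot)$, while $\mathbb E\|u^h-u^0\|\le C\sqrt h$ by (10). □

The residual is an unbounded function of the state, so Lemma 1 has to be paired with a moment estimate. Let $V=R+\min\{\psi,K\}$, and define its average over a window of length $h$ by

$$W_h=\frac1h\sum_{j=0}^{h-1}P^jV .$$

The next proof uses the moving comparison point of Zamani and Glineur [15]. The same device is applied to Douglas–Rachford splitting with errors in [16].

**Lemma 2.** For all $k\ge0$ and $h\ge1$, $\|W_h\|_{L^2(\mu_k)}\le C\big(1+\log(1+k/h)\big)$.

*Proof.* Apply (6) to the points $Tv+p$ and $v$, and write $r'=r(Tv+p)$. This gives $\|p-r'\|^2+\kappa\|r'-r(v)\|^2\le\|p-r(v)\|^2$. Hence

$$\|r'\|^2-\|r(v)\|^2\le2\langle p,r'-r(v)\rangle-\kappa\|r'-r(v)\|^2\le\|p\|^2/\kappa ,$$

which is the known inequality (cf. [17])

$$R(Tv+p)\le R(v)+\|p\|^2. \tag{12}$$

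Define $\Phi_h(u)=\min_v\{R(v)+\|u-v\|^2/h\}$. Let $v$ attain $\Phi_{h+1}(u)$, and put $y=Tu-Tv$ and $v'=Tv+y/(h+1)$. By (12) and $\|y\|\le\|u-v\|$,

$$R(v')+\frac{\|Tu-v'\|^2}h\le R(v)+\frac{(1+h)\|y\|^2}{(h+1)^2}\le\Phi_{h+1}(u).$$

Using $v'$ as a competitor in $\Phi_h(Tu+w)$ and applying (9), we get

$$\mathbb E\,\Phi_h(Tu+w)^2\le\big(\Phi_{h+1}(u)+5\tau/h\big)^2 .$$

Minkowski's inequality and induction now yield

$$\|\Phi_h\|_{L^2(\mu_k)}\le\frac{\|u^0\|^2}{h+k}+5\tau\sum_{i=h}^{h+k-1}\frac1i. \tag{13}$$

It remains to compare $W_h$ with $\Phi_h$. Start the chain at $u$, and run the error-free iteration from any $v$. Summing (6) over $h$ steps gives

$$\kappa\sum_{j<h}\mathbb E\|r(u^j)-r(T^jv)\|^2\le\|u-v\|^2+h\sigma^2 .$$

By (12) with $p=0$, we have $R(T^jv)\le R(v)$. Minimizing over $v$ gives $W_h\le2\Phi_h+2\sigma^2+K$, and (13) completes the proof. □

The state may grow like $\sqrt k$. The third lemma shows that it can do so only along $\mathcal F$. This is where finite dimension enters.

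**Lemma 3.** $\mathbb E\operatorname{dist}(u^k,\mathcal F)^2=o(k)$.

*Proof.* Let $Q(u)=\|u\|^2-\|Tu\|^2$. Then

$$Q(u)\ge\kappa\|r(u)\|^2,\qquad 2\langle r(u),u\rangle=Q(u)+\|r(u)\|^2 . \tag{14}$$

We claim that if $\|v_j\|\to\infty$ and $Q(v_j)$ is bounded, then $\operatorname{dist}(v_j,\mathcal F)=o(\|v_j\|)$. By compactness, it suffices to treat subsequences along which $v_j/\|v_j\|$ converges to some $\theta$.

By (14), both $r(v_j)$ and $\langle r(v_j),v_j\rangle$ are bounded. Since $T$ is nonexpansive, $\langle r(v_j)-r(y),v_j-y\rangle\ge0$ for every $y$. Dividing by $\|v_j\|$ and passing to the limit gives $\langle r(y),\theta\rangle\le0$. Now take $y=t\theta$ with $t>0$. Then (14) forces $r(t\theta)=0$. Thus $\|v_j\|\theta\in\mathcal F$, which proves the claim.

Fix $\eta\in(0,1)$. By the claim, there is $t_\eta$ such that, for all $u$,

$$\operatorname{dist}(u,\mathcal F)^2\le t_\eta^2+\eta\|u\|^2+\|u\|^2\,\mathbf 1\{Q(u)>\eta^{-3}\}. \tag{15}$$

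Since $\sum_{j<k}\mathbb E\,Q(u^j)\le\|u^0\|^2+k\sigma^2$, some $j$ with $k-\lceil\eta k\rceil\le j<k$ has $\mathbb E\,Q(u^j)\le C/\eta$. For this $j$, we have $\mathbb P(Q(u^j)>\eta^{-3})\le C\eta^2$. Then (15), (10) and the Cauchy–Schwarz inequality give

$$\mathbb E\operatorname{dist}(u^j,\mathcal F)^2\le t_\eta^2+C\eta k .$$

By (11), moving from time $j$ to time $k$ adds at most $\lceil\eta k\rceil\sigma^2$. So $\limsup_k k^{-1}\mathbb E\operatorname{dist}(u^k,\mathcal F)^2\le C\eta$, and $\eta$ is arbitrary. □

*Proof of Theorem 2.* Fix $\varepsilon\in(0,1)$ and $k\ge1/\varepsilon$. Let

$$A_h=\int W_h\,d\mu_k=\frac1h\sum_{j=k}^{k+h-1}\mathbb E\,V(u^j).$$

We need to bound $A_1$. Splitting a window of length $2h$ into halves gives

$$A_{2h}-A_h=\frac12\int W_h\,d(\mu_{k+h}-\mu_k).$$

For $h\le k$, the Cauchy–Schwarz inequality with respect to $|\mu_{k+h}-\mu_k|$ and Lemmas 1 and 2 give

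$$\begin{aligned}|A_{2h}-A_h|&\le\big(\|W_h\|_{L^2(\mu_{k+h})}+\|W_h\|_{L^2(\mu_k)}\big)\operatorname{TV}(\mu_{k+h},\mu_k)^{1/2}\\&\le C\Big(1+\log\frac kh\Big)\Big(\frac hk\Big)^{1/4}\le C\Big(\frac hk\Big)^{1/5}.\end{aligned}$$

Let $h_0$ be the largest power of two not exceeding $\varepsilon k$. Summing over $h=1,2,4,\dots,h_0/2$ gives $A_1\le A_{h_0}+C\varepsilon^{1/5}$. Summing (11) over the window of length $h_0>\varepsilon k/2$, we obtain

$$\mathbb E\,V(u^k)\le\sigma^2+\frac{2\,\mathbb E\operatorname{dist}(u^k,\mathcal F)^2}{\varepsilon k}+C\varepsilon^{1/5}.$$

Let $k\to\infty$, using Lemma 3, and then let $\varepsilon\to0$. □

*Proof of Theorem 1.* By (5), condition (6) holds with $\kappa=1$. We next verify (7) with $s=2$. Let $\varphi$ be the density of the absolutely continuous part of the law of $e^k$, and let $a_0=\int\varphi>0$.

Take states $u$ and $\bar u$ at distance at most $\varrho$. Since $\beta-\bar\beta\in\operatorname{ran}M_-^T$, there is a vector $a$ with $\frac c2M_-^Ta=\beta-\bar\beta$ and $\|a\|\le C\varrho$. Then the messages $(y_1,y_2)$ from $u$ and the messages $(y_1+a,y_2)$ from $\bar u$ lead to the same state after two steps. In the variables $(y_1,y_2)$, the two message laws dominate the densities

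$$\varphi\big(y_1-X(u)\big)\,\varphi\big(y_2-X(U(u,y_1))\big)$$

and

$$\varphi\big(y_1+a-X(\bar u)\big)\,\varphi\big(y_2-X(U(\bar u,y_1+a))\big),$$

each of mass $a_0^2$. We have $U(\bar u,y_1+a)-U(u,y_1)=(\frac12M_+^Ta,0)$, and $X$ is Lipschitz. So the arguments of corresponding factors differ by at most $C\varrho$, uniformly in $y_1$ and $y_2$.

The $L^1$ distance between the two densities is therefore at most $2\sup_{\|b\|\le C\varrho}\|\varphi(\cdot+b)-\varphi\|_1$. For small $\varrho$ this is at most $a_0^2$. The densities then overlap in mass at least $a_0^2/2$, and (7) holds with $q=a_0^2/4$.

For (a) and (b), let $\bar u$ be a fixed point with multiplier $\alpha$. Convexity gives $\langle g+\alpha,x-\bar x\rangle\ge\Gamma_\alpha(x)$, so (5) implies

$$\|Tu-\bar u\|_G^2+R(u)+\Gamma_\alpha(X(u))\le\|u-\bar u\|_G^2. \tag{16}$$

Taking $\bar u$ nearest to $u$ shows that (8) holds with $\psi=\Gamma\circ X$. Theorem 2 and (4) now give (b), and hence (a).

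For (c), suppose first that the solution set is bounded. Fix $\bar u$ and its multiplier $\alpha$, and let

$$J(x)=\Gamma_\alpha(x)+\tfrac c4\|M_-^Tx\|^2 .$$

This function is closed, convex and nonnegative, and it vanishes exactly at the consensus vectors of solutions. Since one of its sublevel sets is nonempty and bounded, all of them are bounded [18, Corollary 8.7.1].

By (16), $\sum_{j<k}\mathbb E\,J(X(u^j))\le Ck$. So, for $\varepsilon\in(0,1)$, some $j\in[k,k+\varepsilon k]$ has $\mathbb E\,J(X(u^j))\le C/\varepsilon$. Markov's inequality and Lemma 1 give

$$\mathbb P\big(J(x^{k+1})>t\big)\le\frac C{\varepsilon t}+C\sqrt\varepsilon .$$

With $\varepsilon=t^{-2/3}$, the right side tends to zero as $t\to\infty$, uniformly in $k$. Thus $(x^k)$ is bounded in probability.

Suppose now that the solution set is unbounded. Being closed and convex, it contains a ray $\tilde x^*+t\theta$, $t\ge0$, with $\theta\ne0$. The subgradient inequality gives

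$$F^*\ge f(x^k)+\sum_i\langle g_i^k,\tilde x^*+t\theta-x_i^k\rangle\quad\text{for all }t\ge0,$$

so $\langle\sum_ig_i^k,\theta\rangle\le0$. By (2), the quantity $Y^k=\sum_id_i\langle x_i^k,\theta\rangle$ therefore satisfies

$$Y^{k+1}\ge Y^k+\sum_id_i\langle e_i^k,\theta\rangle\qquad(k\ge1).$$

The increments on the right are i.i.d. with zero mean. Their variance is positive because the law of $e^k$ is not singular. The central limit theorem gives $\liminf_k\mathbb P(Y^k>t)\ge\frac12$ for every $t$, so $(x^k)$ is not bounded in probability. □

**Corollary 1.** If, in addition, every $f_i$ is strongly convex with modulus $m_f$, and $x^*$ is the optimal consensus vector, then for every $K>0$

$$\limsup_{k\to\infty}\mathbb E\min\{\|x^k-x^*\|^2,K\}\le2cE\sigma_e^2/m_f .$$

*Proof.* By (5), condition (8) holds with $\psi(u)=m_f\|X(u)-x^*\|^2$. □

**Corollary 2.** Let $A:\mathbb R^n\to\mathbb R^n$ be $1/L$-cocoercive and have a zero; for example, $A$ may be the gradient of an $L$-smooth convex function with a minimizer. Let $u^{k+1}=u^k-\gamma(Au^k+\xi^{k+1})$ with $0<\gamma<2/L$. Suppose the $\xi^k$ are i.i.d. with zero mean, finite fourth moment and a law that is not singular. Then

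$$\limsup_{k\to\infty}\mathbb E\|Au^k\|^2\le\frac{\gamma L}{2-\gamma L}\,\mathbb E\|\xi^1\|^2 .$$

*Proof.* The map $T=I-\gamma A$ satisfies (6) with $\kappa=2/(\gamma L)-1$. □

**Remark 1.** Unlike the bounds of [1], [2], Corollary 1 allows nonsmooth terms and local constraints, and it involves no linear convergence rate. Corollary 2 is an equality for $A=LI$.

**Remark 2.** Almost sure boundedness implies boundedness in probability. So Theorem 1(c) contradicts [2, Theorem 4] for uniform errors and, for example, any least-squares problem without a unique solution. It also identifies the hypothesis under which a boundedness statement is true.

## IV. EXAMPLES

In this section we show, by exact calculation, that the constant in Theorem 1 cannot be lowered and that identical distribution cannot be dropped. Throughout, $R(u)=\|r(u)\|_G^2$ and $\sigma^2=2cE\sigma_e^2$.

**Proposition 1.** Take any connected network, any $c>0$, and any errors satisfying Assumption 2. Let $f_1$ be the indicator function of $\{0\}$, and let $f_i=0$ for $i\ne1$. Then $\mathbb E\,\mathcal R^k\to\sigma_e^2$.

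*Proof.* Here $T$ is linear and $\langle g,x\rangle=0$, so (5) gives $R(u)=\|u\|_G^2-\|Tu\|_G^2$. The solution and the multiplier are both unique, so $\mathcal F=\{0\}$. By (5), an eigenvalue of $T$ of modulus one must equal $1$, and hence $T^k\to0$. Independent zero-mean errors contribute additively, so

$$\mathbb E\,R(u^k)=R(T^ku^0)+\sum_{j<k}\mathbb E\,R(T^jw)=R(T^ku^0)+\sigma^2-\mathbb E\|T^kw\|_G^2\to\sigma^2 .\qquad\square$$

Thus the worst-case steady-state residual is the same for all topologies and all penalties.

For the second example, we tune each error to the number of iterations that remain. Such tuning, combined with rare large errors, is used for subgradient methods in [12].

**Proposition 2.** Consider two nodes, and independent zero-mean errors whose power $\sigma_e^2$ is the same at every iteration.

(a) For every $L$, there are a problem with $n=2L$ satisfying Assumption 1 and uniformly bounded errors with densities such that $\limsup_k\mathbb E\,\mathcal R^k\ge L\sigma_e^2/9$.

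(b) There are a single problem with $n=2$ satisfying Assumption 1 and errors such that $\limsup_k\mathbb E\,\mathcal R^k/\log k>0$.

*Proof.* Start from $u^0=0$. Let $z$ be the common value on the two arcs, and put $y_i=z-\alpha_i/(2c)$. Then $\|u\|_G^2=c(\|y_1\|^2+\|y_2\|^2)$ and

$$T(y_1,y_2)=\tfrac12(y_1+S_2y_2,\ y_2+S_1y_1),\qquad S_i=2\operatorname{prox}_{f_i/(2c)}-I .$$

The error adds $(e_2,e_1)$ to $(y_1,y_2)$, so $w^k$ can be any vector of $H$.

Let $n=2$ and $\sin^2\theta_\ell=2^{-\ell}$ for $\ell\ge1$. Let $f_1$ and $f_2$ be the indicators of the horizontal axis and of the line at angle $2\theta_\ell$. Write $S^{(\ell)}$ for the reflection in the second line, and $T_\ell$, $R_\ell$ for the resulting map and residual.

The map $2T_\ell-I$ is orthogonal, with eigenvalues $\pm e^{\pm2i\theta_\ell}$. So on some invariant plane, $T_\ell$ is $\cos\theta_\ell$ times a rotation by $\theta_\ell$. For a unit vector $v_\ell$ in this plane and $m<2^\ell$,

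$$R_\ell(T_\ell^mv_\ell)=2^{-\ell}(1-2^{-\ell})^m\ge2^{-\ell}/4 .$$

Let $\ell(m)$ be the least $\ell\ge1$ with $m<2^\ell$. Each value $\ell$ is taken at least $2^{\ell-1}$ times, so

$$\sum_{0\le m<2^L}R_{\ell(m)}\big(T_{\ell(m)}^m v_{\ell(m)}\big)\ge L/8. \tag{17}$$

(a) Take the product of the problems $\ell=1,\dots,L$, and divide time into blocks of $2^L$ iterations. When $m$ iterations remain in the current block, use the error $\pm\sigma v_{\ell(m)}$ with an independent fair sign. By linearity and (17), $\mathbb E\,R(u^k)\ge L\sigma^2/8$ at the end of every block. Adding a sufficiently small independent uniform error provides densities and preserves the bound with $9$ in place of $8$.

(b) Keep $f_1$. We build one function $f_2$ that reproduces each of the lines at arbitrarily large scales. Let $S(t)$ be a smooth path of symmetric $2\times2$ matrices that vanishes for $t\le0$. In stages $j=1,2,\dots$, it visits the matrices $(1-1/j)S^{(\ell)}$ for $\ell\le j$ along straight segments, and pauses for a time $j$ at each.

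The Hessian of $\Omega(y)=\frac12\langle y,S(\log\|y\|)y\rangle$ differs from $S(\log\|y\|)$ by at most an absolute constant times $\|S'\|+\|S''\|$. If the path moves slowly enough, then $\|\nabla^2\Omega\|\le1$. In that case $(I+\nabla\Omega)/2$ is the nonexpansive gradient of a convex function, and hence a proximal map [19]. So $S_2=\nabla\Omega$ for some closed proper convex $f_2$. Also $T0=0$, so Assumption 1 holds.

Fix $\ell$, and let $\log\lambda$ run through the midpoints of the pauses associated with $\ell$. Then $T(\lambda\,\cdot)/\lambda\to T_\ell$ pointwise. The convergence is locally uniform because all these maps are nonexpansive. For each $m$ there are therefore arbitrarily large $\lambda$ with

$$R\big(T^m(\pm\lambda v_{\ell(m)})\big)\ge\tfrac12\lambda^2R_{\ell(m)}\big(T_{\ell(m)}^mv_{\ell(m)}\big). \tag{18}$$

Use consecutive blocks of lengths $2^L$, for $L=1,2,\dots$. When $m$ iterations remain in a block, let the error be $\pm\lambda v_{\ell(m)}$ with probability $\sigma^2/(2\lambda^2)$ each, and zero otherwise. Choose each $\lambda$ to satisfy (18), and so large that the probabilities of nonzero errors sum to at most $\frac12$ over all time.

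The event that a given error is the only nonzero one has probability at least $\sigma^2/(2\lambda^2)$, and these events are disjoint. By (17) and (18), $\mathbb E\,R(u^k)\ge L\sigma^2/32$ at the end of block $L$, where $k<2^{L+1}$. □

## V. CONCLUSIONS

We determined the worst-case steady-state residual of distributed ADMM under i.i.d. node error, for arbitrary convex objectives with a KKT point. It equals the error power per node on every network. The estimates themselves remain bounded in probability exactly when the solution set is bounded. The residual bound depends on identical distribution, and no argument based on variances alone can prove it.

Our result is asymptotic, and gives no rate at which the residual approaches this level. We also leave open singular error laws, problems without a KKT point, and whether the truncation in Theorem 1(b) can be removed.
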